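# Finding Strong Communities in Polylogarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** The strong communities of a convex game on $n$ players are currently computed by a recursion that removes them one after another, which can take $n$ rounds of submodular function minimization. We ask how much of this sequential dependence is unavoidable. We show that the entire dendrogram can be found in $O(\log^2 n)$ rounds of polynomially many minimizations for every convex game, and in $O(\log(nW))$ rounds when the game takes integer values of magnitude at most $W$. Conversely, $\Omega(\log n/\log\log n)$ rounds are needed in the worst case, even to count the communities at one threshold, and even if the minimizations may carry arbitrary penalties and constraints. As a consequence of the upper bound, the dendrogram of a graph or hypergraph with polynomially bounded weights can be computed in NC.

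**Keywords:** convex game; community detection; hierarchical clustering; parallel complexity

## 1. Introduction

Many community detection methods proceed by peeling. They locate the most prominent group, set it aside, and search again among the remaining individuals. Each step reveals groups that were previously overshadowed, but each step also has to wait for the one before it.

Zhao, Al-Bashabsheh and Chan [1] used cooperative game theory to define the strength of a group, and showed that the resulting strong communities form a dendrogram. Their model extends the web communities of [2], which can all be read off from a single batch of submodular minimizations. The additional communities are the overshadowed ones, and [1] recovers them by peeling, in up to $n$ successive batches. We ask whether this long chain belongs to the algorithm or to the communities themselves. The answer is not obvious, since other notions of cohesion that are computed by peeling, such as the $k$-core [3] and highly connected subgraphs [4], lead to P-complete problems.

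Several related objects have been studied. For the in-degree function of a digraph, the sets underlying strong communities are the in-solid sets of Bárász, Becker and Frank [5]. For symmetric functions they are the extreme sets [6]. The algorithms in both works are sequential. Directed minimum cut [7] and the canonical cut hierarchy [8] were recently reduced to few maximum flows, but these reductions use spanning trees of a graph and compute different objects. Work on parallel submodular minimization [9–11] counts rounds of function *evaluations*. Its lower bounds do not apply here, because one minimization solves their hard instances. We know of no earlier sublinear bound on the number of rounds for strong communities, and of no nontrivial lower bound.

We prove that the required number of rounds lies between $\Omega(\log n/\log\log n)$ and $O(\log^2 n)$. The upper bound has two main ingredients. The first is an error measure, scaled by the square root of the coalition size, that can be halved in a constant number of rounds. The second is a dichotomy: the undiscovered communities can either be destroyed by random deletion, or be located from small coalitions that are already understood.

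Some of our tools have precedents. Charging a price per element to keep minimizers small is used for directed cuts in [12,13]. Random deletion is used to find matroid bases in parallel in [14,15], and the latter also treats circuits in order of increasing size. The pruning step in our dichotomy is in the spirit of the kernel method for set systems [16]. Hard instances that reveal one layer per round appear in [9,10,14].

Section 2 recalls the model, and Section 3 formulates the question. Section 4 states the results, and Section 5 describes the algorithms. Section 6 discusses their scope, and Section 7 concludes. All proofs are in Appendix A.

## 2. Convex Game and Strong Communities

A convex game consists of a set $V$ of $n\ge2$ players and a supermodular function $g:2^V\to\mathbb R$ with $g(\emptyset)=0$. The strength of a coalition $C$ is defined in [1] through the core. By ([1] Theorem 1) it equals

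$$\sigma(C)=\min_{\emptyset\ne B\subsetneq C}\frac{g(C)-g(B)}{|C\setminus B|}.\tag{1}$$

We give singletons strength $+\infty$. For a threshold $\alpha\in\mathbb R$, let

$$f_\alpha(B):=\alpha|B|-g(B),\qquad \hat f_\alpha(U):=\min_{\emptyset\neq B\subseteq U}f_\alpha(B).\tag{2}$$

The function $f_\alpha$ is submodular, and we call $f_\alpha(B)$ the *value* of $B$. Write $\mathcal B^*_\alpha(U)$ for the family of inclusion-wise minimal sets attaining $\hat f_\alpha(U)$.

Borrowing the term from [5], we call a nonempty set $C$ *$\alpha$-solid* if $\sigma(C)>\alpha$. Equivalently, $f_\alpha(C)<f_\alpha(B)$ for every nonempty $B\subsetneq C$. Let $\mathcal P_\alpha(U)$ be the family of maximal $\alpha$-solid subsets of $U$, which we call *blocks*.

The *strong communities* $\mathcal C_\alpha(V)$ are the blocks of $V$ with at least two players. The *dendrogram* of $U$ is the family $\bigcup_\alpha\mathcal P_\alpha(U)$, annotated with strengths. It is laminar ([1] Theorem 2), so it has fewer than $2n$ members.

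A family of nonempty sets is *connected* if its intersection graph is connected. The following facts are essentially contained in [1].

**Lemma 1.** *Fix $\alpha$.*

1. *If $C$ is $\alpha$-solid and meets $B$, then $f_\alpha(B\cup C)\le f_\alpha(B)$, with strict inequality unless $C\subseteq B$.*
2. *The union of a connected family of $\alpha$-solid sets is $\alpha$-solid. Hence $\mathcal P_\alpha(U)$ is a partition of $U$.*
3. *$\mathcal B^*_\alpha(U)$ consists of the blocks of $U$ of least value. Removing some blocks from $U$ leaves the other blocks unchanged.*

**Proof.** See Appendix A.1. □

## 3. Problem Formulation

We measure algorithms in terms of the subroutine used in [1].

**Definition 1.** *For $t\in U\subseteq V$, let $B_\alpha(t,U)$ be the unique minimal minimizer of $f_\alpha(B)$ subject to $t\in B\subseteq U$. A* call *$(t,U)$ returns $B_\alpha(t,U)$ and its worth under $g$, for all $\alpha\in\mathbb R$. A* round *is a batch of $n^{O(1)}$ calls, chosen using only the answers from earlier rounds.*

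The sets returned by a call form a chain, and one minimum norm base computation yields all of them ([17] Proposition 8.6; [1] Section 5.1).

To *examine* a set $U$ means to make the calls $(t,U)$ for all $t\in U$. Let $\mathcal L(U)$ be the family of the at most $n^2$ sets returned. The family $\mathcal B^*_\alpha(U)$ consists of the minimal sets among those $B_\alpha(t,U)$ that have least value. Examining $U$ therefore gives $\hat f_\alpha(U)$ and $\mathcal B^*_\alpha(U)\subseteq\mathcal L(U)$ for every $\alpha$. It also gives $g(U)$ and $\sigma(U)$, since $\mathcal B^*_\alpha(U)=\{U\}$ exactly when $\alpha<\sigma(U)$.

A *peeling step* at threshold $\alpha$ removes the members of $\mathcal B^*_\alpha(U)$ from $U$. The algorithm of [1] repeats this step, starting from $V$. By Lemma 1(1), no returned set $B_\alpha(t,U)$ cuts through a block, so one might hope to go faster by splitting $U$ along all of these sets. The next example shows that this need not help.

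**Example 1.** Let $V=\{1,\dots,n\}$. For each $i<n$, take an arc $i\to n$ of weight $1$ and an arc $i+1\to i$ of weight $i-1$. Let $f_0(B)=-g(B)$ be the weight entering $B$.

A set containing $n$ has value at least $|V\setminus B|$, and any other nonempty set has value at least $\max B-1$. Within $U=\{i,\dots,n\}$, the only minimizers are therefore $\{i\}$ and $U$, both of value $i-1$. Hence $B_0(t,U)=U$ for every $t>i$. Peeling and splitting both detach a single player per round.

Our question is how many rounds are needed to compute the dendrogram of $V$.

## 4. Main Results

### 4.1. Upper Bounds on the Number of Rounds

In both algorithms below, the work between rounds consists of polynomially many arithmetic operations and comparisons.

**Theorem 1.** *If $g$ is integer-valued and $|g|\le W$ for a given integer $W\geq 1$, then the dendrogram can be computed deterministically in $O(\log(nW))$ rounds.*

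**Proof.** See Appendix A.4. □

The dependence on the values can be removed entirely.

**Theorem 2.** *The dendrogram of every real-valued convex game can be computed in $O(\log^2 n)$ rounds. The algorithm is deterministic apart from polynomially many subsets of $V$ that are chosen before the first call. With probability at least $1-2^{-n}$, a random choice works for all games on $V$ simultaneously.*

**Proof.** See Appendix A.9. □

### 4.2. Lower Bound on the Number of Rounds

The lower bound holds for a much stronger subroutine. A *general query* is an arbitrary function $h:2^V\to\mathbb R\cup\{+\infty\}$ that is finite somewhere. Its answer is the minimum of $h-g$ together with all minimizers. A call $(t,U)$ can be simulated by $|U|$ simultaneous general queries, one for each cardinality of $B$.

**Theorem 3.** *Let $k\ge1$, $s\ge2$ and $n\ge2(2s)^k$ be integers. There is a distribution over integer-valued convex games on $n$ players, with $|g|\le(2s)^{7k^2}$, that has the following property. Any algorithm making $k$ batches of at most $Q$ general queries each outputs $|\mathcal C_0(V)|$ correctly with probability at most*

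$$\tfrac12+kQn2^{-s}.$$

*In particular, an algorithm that succeeds with probability $2/3$ on all integer-valued convex games with $|g|\le W$ needs*

$$\Omega\left(\min\left\{\frac{\log n}{\log\log n},\ \sqrt{\frac{\log W}{\log\log n}}\right\}\right)\ \text{rounds}.\tag{3}$$

**Proof.** See Appendix A.10. □

Thus no constant number of rounds suffices, even for polynomially bounded games.

### 4.3. Graphs and Hypergraphs

For a hypergraph $(V,E)$ with integers $a_v$ and nonnegative integers $w_e,w'_e$, consider the convex game

$$g(B)=\sum_{v\in B}a_v+\sum_{e\subseteq B}w_e-\sum_{e\cap B\ne\emptyset}w'_e.\tag{4}$$

Up to scaling, this includes the digraph game of [1] for rational $\beta$, because

$$\beta\,w(B,B)-(1-\beta)\,w(V\setminus B,B)=w(B,B)-(1-\beta)\,w(V,B),$$

where $w(A,B)$ is the weight of the arcs from $A$ to $B$.

Chatterjee et al. proved that a maximum weight perfect matching in a bipartite graph with polynomially bounded weights can be found in NC ([18] Theorem 1.1). Together with Theorem 1, this gives a statement that involves no oracle.

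**Corollary 1.** *The dendrogram of the game (4), with weights written in unary, can be computed deterministically in polylogarithmic time with polynomially many processors.*

**Proof.** See Appendix A.11. □

## 5. Computation of Strong Communities

### 5.1. Labels

The algorithms maintain a laminar family $\mathcal S$ of examined sets, which initially consists of the singletons. It defines the *labels*

$$\ell_\alpha(v):=\min\{f_\alpha(S)\mid v\in S\in\mathcal S,\ \sigma(S)>\alpha\},\qquad \ell_\alpha(X):=\min_{v\in X}\ell_\alpha(v).\tag{5}$$

The label of $v$ is an upper bound on the value of the block containing $v$. A *level set* is a set of the form $\{v\mid\ell_\alpha(v)\ge x\}$ with $\alpha,x\in\mathbb R$. It omits the players already known to lie in blocks of value below $x$.

New sets enter $\mathcal S$ through the following procedure. Here and below, empty sets are ignored.

**Record**$(\mathcal A)$:

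1. Examine every member of $\mathcal A$.
2. For every $\alpha$, split the $\alpha$-solid members of $\mathcal S\cup\mathcal A$ into connected components, and form the union of each component.
3. Replace $\mathcal S$ by the family of all these unions, and examine them.

**Proposition 1.**

1. *Record keeps $\mathcal S$ laminar, retains the singletons, and increases no label. Afterwards, $\ell_\alpha(v)\le f_\alpha(A)$ whenever $v\in A\in\mathcal A$ and $A$ is $\alpha$-solid.*
2. *At any time there are $O(n^3)$ level sets.*
3. *If $\ell_\alpha(X)\le f_\alpha(X)$ for all nonempty $X$, then $\mathcal P_\alpha(V)\subseteq\mathcal S$.*

**Proof.** See Appendix A.2. □

Once $\mathcal S$ contains the dendrogram, we can read off $\mathcal P_\alpha(V)$ as the maximal $\alpha$-solid members of $\mathcal S$. The task is therefore to eliminate the positive errors $\ell_\alpha(X)-f_\alpha(X)$.

### 5.2. Halving the Error

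The next procedure takes a family $\mathcal Z$ of polynomially many subsets of $V$.

**Refine**$(\mathcal Z)$:

1. Examine $Z\cap U$ for every $Z\in\mathcal Z$ and every level set $U$.
2. For every $L\in\mathcal L(Z\cap U)$ obtained in this way, and every $\alpha$, perform $256$ peeling steps starting from $L$.
3. Record all the sets that were removed.

**Proposition 2.** *Refine takes $O(1)$ rounds. Moreover, let $Z\in\mathcal Z$, $\alpha\in\mathbb R$, $a\in\mathbb R\cup\{+\infty\}$ and $\Delta\ge0$. If*

$$\min\{a,\ell_\alpha(X)\}\le f_\alpha(X)+\Delta\sqrt{|X|}\quad\text{for all nonempty }X\subseteq Z\tag{6}$$

*holds before Refine, then it holds afterwards with $\Delta/2$ in place of $\Delta$.*

**Proof.** See Appendix A.3. □

The square root is used in two ways. Since it grows sublinearly, a small increase of the threshold confines the search to a set of size $O(|X|)$. Since it grows polynomially, every set that can overshadow a badly labelled $X$ has size $\Omega(|X|)$. Only a constant number of such sets fit into the search region.

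The algorithm for Theorem 1 simply repeats Refine$(\{V\})$.

### 5.3. Removing the Dependence on the Values

For real-valued games, the errors may lie on many widely separated scales. We therefore measure progress by the size of the sets whose errors have been eliminated.

**Definition 2.** *A family $\mathcal R$ is an* $s$-certificate *if, for every $\alpha$ and every nonempty $I$ with $|I|\le s$, some $R\in\mathcal R$ satisfies*

$$I\subseteq R\quad\text{and}\quad\hat f_\alpha(R)\ge\ell_\alpha(I).$$

The singletons form a $1$-certificate. A certificate stays valid when labels decrease, and an $n$-certificate implies the condition of Proposition 1(3) for all $\alpha$. We will double $s$ in $O(\log n)$ rounds, using the following dichotomy.

**Lemma 2.** *For $U\subseteq V$, $\alpha,x\in\mathbb R$ and $s\ge1$, at least one of the following holds.*

- *(i) There is a family $\mathcal H$ of at most $n^2$ sets, each of size greater than $s$, such that every $\alpha$-solid $M\subseteq U$ with $f_\alpha(M)<x$ contains a member of $\mathcal H$.*
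- *(ii) There is a nonempty $D\subseteq U$ with $\delta:=x-f_\alpha(D)>0$ that is the union of a connected family of sets $I$, each satisfying $|I|\le s$ and $f_\alpha(I)<x+n\delta$.*

**Proof.** See Appendix A.5. □

**Example 2.** Let $g(B)=\max\{0,|B|-r\}$ with $3\le r+1\le n/2$, and take $U=V$, $\alpha=x=0$ and $s\ge2\log_2n$. Every set of size $r+1$ is solid and has negative value. A random such set contains a given set of size greater than $s$ with probability less than $n^{-2}$, so (i) fails. However, all pairs have value $0$, so (ii) holds with $D=V$.

In case (ii), a certificate lets us locate $D$. Call $(R,Y)$ a *link* if $R\in\mathcal R$ and $Y\in\mathcal L(R)$. For $\alpha\in\mathbb R$ and real numbers $a\le b$, consider the sets $Y$ of the links satisfying

$$a\le\hat f_\alpha(R)\quad\text{and}\quad f_\alpha(Y)\le b.\tag{7}$$

The union of a connected component of these sets is called a *cluster*.

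**Clean**$(\mathcal R)$:

1. Examine the members of $\mathcal R$. Then examine all clusters, over all $\alpha,a,b$.
2. For each cluster $Z$ and each $A\in\mathcal L(Z)$, record $A$ and put $Z\setminus A$ into a new family $\mathcal Z$.
3. Run Refine$(\mathcal Z)$ a total of $\lceil4\log_2n\rceil$ times.

**Proposition 3.** *Let $\mathcal R$ be an $s$-certificate of polynomial size. Then Clean takes $O(\log n)$ rounds. Afterwards, alternative (i) of Lemma 2 holds for every $\alpha$ and $x$ with $U=\{v\mid\ell_\alpha(v)\ge x\}$.*

**Proof.** See Appendix A.6. □

In case (i), random deletion can destroy the remaining obstacles.

**Lemma 3.** *Let $\mathcal K_s$ consist of $4n^9$ independent random sets, each containing every player independently with probability $n^{-3/s}$. With probability at least $1-(2/e)^{2n^3}$, the following holds. For every $I$ with $|I|\le2s$, and every family of at most $n^2$ sets that are disjoint from $I$ and have size greater than $s$, some $K\in\mathcal K_s$ contains $I$ but contains no member of the family.*

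**Proof.** See Appendix A.7. □

**Sample**$(s)$:

1. Let $\mathcal R'$ consist of the sets $U\cap K$, where $U$ is a level set and $K\in\mathcal K_s$.
2. Examine every $R\in\mathcal R'$, and record all members of $\mathcal L(R)$.

**Proposition 4.** *Suppose that the labels satisfy the conclusion of Proposition 3 and that $\mathcal K_s$ has the property in Lemma 3. Then, after Sample$(s)$, the family $\mathcal R'$ is a $2s$-certificate of size $O(n^{12})$.*

**Proof.** See Appendix A.8. □

The algorithm for Theorem 2 alternates Clean and Sample for $s=1,2,4,\dots$

## 6. Discussions

The web communities of [2] are the non-singleton members of $\mathcal B^*_\alpha(V)$, and one round finds them for all $\alpha$. Our results quantify the cost of also reporting the communities that they overshadow. That cost is unbounded, but only polylogarithmic. The contrast with the $k$-core has a simple source. Deleting a vertex changes the degrees of the others, whereas the value of a coalition does not change when outsiders are removed. This is what allows estimates made in different parts of the game to be combined.

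The dendrogram should not be confused with the cut hierarchy of [8]. On the path $1,2,3,4,5$ with edge weights $10,1,9,2$, the cut hierarchy separates $\{1,2\}$ from $\{3,4,5\}$. If $g(B)$ is the weight inside $B$, then $\sigma(V)=2$ and $\sigma(\{1,2,3,4\})=5$. Thus $\{1,2,3,4\}$ is a strong community, and it crosses $\{3,4,5\}$.

Two limitations remain. First, the bounds do not match. For $W\ge n$ and $\Lambda=\min\{\log^2n,\log(nW)\}$, they place the number of rounds between $\Omega(\sqrt\Lambda/\log\log n)$ and $O(\Lambda)$. Second, the number of calls per round is a polynomial of high degree, so the algorithms are not practical as stated.

## 7. Conclusions

The long recursion for strong communities can be avoided in every convex game. A polylogarithmic number of rounds of submodular minimization determines the whole dendrogram, and a nearly logarithmic number is sometimes necessary. For graphs and hypergraphs with polynomially bounded weights, the problem is in NC. Whether $O(\log n)$ rounds suffice for all real-valued games remains open.

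## Appendix A

When $\alpha$ is fixed, we write $f$, $\hat f$, $\ell$ and "solid" for $f_\alpha$, $\hat f_\alpha$, $\ell_\alpha$ and "$\alpha$-solid".

### Appendix A.1

**Proof of Lemma 1.** (1) Submodularity gives $f(B\cup C)\le f(B)+f(C)-f(B\cap C)$. Solidity gives $f(C)\le f(B\cap C)$, strictly unless $B\cap C=C$.

(2) It suffices to treat two intersecting solid sets $C_1,C_2$. A nonempty $B\subsetneq C_1\cup C_2$ meets one of them, say $C_1$. By (1),

$$f(B)\ge f(B\cup C_1)\ge f(C_1\cup C_2),$$

and at least one inequality is strict.

(3) A minimal minimizer is solid. It is also maximal among the solid subsets of $U$, since a larger solid set would have smaller value. Hence the least value of a block is $\hat f(U)$. Conversely, a block of this value is a minimal minimizer because it is solid. The last assertion holds because the solidity of a set does not depend on $U$. □

### Appendix A.2

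**Proof of Proposition 1.** (1) For each $\alpha$, the unions formed by Record partition $V$. These partitions become coarser as $\alpha$ decreases, and they consist of singletons for large $\alpha$. So the new family is laminar and contains the singletons.

By Lemma 1(2), every $\alpha$-solid $A\in\mathcal S\cup\mathcal A$ lies in an $\alpha$-solid member $S$ of the new family. Solidity gives $f_\alpha(S)\le f_\alpha(A)$, which proves both claims about labels.

(2) We have $|\mathcal S|<2n$. The strengths of the members of $\mathcal S$ and the crossings of the lines $\alpha\mapsto f_\alpha(S)$ divide $\mathbb R$ into $O(n^2)$ points and open intervals. On each of them the order of the labels is constant, so each contributes at most $n$ nonempty level sets.

(3) Let $C\in\mathcal P_\alpha(V)$. Some solid $S\in\mathcal S$ meets $C$ and has $f(S)\le f(C)$. By Lemma 1(2), $S\subseteq C$. Since $C$ is solid, $S=C$. □

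### Appendix A.3

**Proof of Proposition 2.** We first count the calls. Step 1 produces polynomially many sets $L$. By Lemma 1(3), $i$ peeling steps at threshold $\alpha$ remove the blocks of $L$ that have the $i$ smallest distinct values. The dendrogram of $L$ has fewer than $2n$ members. As in Appendix A.2, the remainder after $i$ steps is therefore a piecewise constant function of $\alpha$ with $O(n^2)$ pieces. Examining these remainders in one round performs the next step for all $\alpha$.

Now assume (6). Since labels never increase, we may assume $\Delta>0$. Let $\ell$ denote the labels before Refine. Fix a nonempty $X\subseteq Z$, and put $s=|X|$ and $m=\min\{a,\ell(X)\}$. There is nothing to prove unless

$$m>f(X)+\tfrac12\Delta\sqrt s.\tag{A1}$$

Choose $t\in X$ with $\ell(t)=\ell(X)$, and let $U=\{v\in Z\mid\ell(v)\ge\ell(t)\}$. This set contains $X$ and is examined in step 1. By (6),

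$$f(B)\ge m-\Delta\sqrt{|B|}\quad\text{for all nonempty }B\subseteq U.\tag{A2}$$

Define

$$\eta=\frac{\Delta}{4\sqrt s},\qquad y=f_{\alpha+\eta}(X)=f(X)+\tfrac14\Delta\sqrt s,\qquad L=B_{\alpha+\eta}(t,U).$$

Then $L\in\mathcal L(U)$, and (A1) gives $y<m-\frac14\Delta\sqrt s$. We make three observations.

- By (A2) and the optimality of $L$,
$$m-\Delta\sqrt{|L|}+\eta|L|\le f_{\alpha+\eta}(L)\le y<m.$$
Hence $|L|<(\Delta/\eta)^2=16s$.
- The set $X\cap L$ contains $t$. By submodularity and the optimality of $L$,
$$f(X\cap L)\le f_{\alpha+\eta}(X\cap L)\le y+f_{\alpha+\eta}(L)-f_{\alpha+\eta}(X\cup L)\le y.$$
- By (A2), every nonempty $B\subseteq U$ with $f(B)\le y$ has $|B|>s/16$.

Consider the peeling of $L$ at threshold $\alpha$. As long as no removed set has met $X$, the remainder contains $X\cap L$. The next step then removes solid sets of value at most $y$, and hence more than $s/16$ players. Since $|L|<16s$, this cannot continue for $256$ steps.

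Thus a solid set of value at most $y$ that meets $X$ is removed and recorded. By Proposition 1(1), the new label of $X$ is at most $y\le f(X)+\frac12\Delta\sqrt s$. □

### Appendix A.4

**Proof of Theorem 1.** Let $\alpha=p/q$, where $p,q$ are integers, $1\le q\le n$ and $|\alpha|\le2W+1$. Initially, for any $v\in X$,

$$\ell_\alpha(X)-f_\alpha(X)\le f_\alpha(\{v\})-f_\alpha(X)\le(2W+1)(n-1)+2W\le3nW.$$

So (6) holds with $Z=V$, $a=+\infty$ and $\Delta=3nW$.

Run Refine$(\{V\})$ a total of $\lceil\log_2(3n^3W)\rceil$ times. By Proposition 2, we then have $\ell_\alpha(X)-f_\alpha(X)<1/n$ for every nonempty $X$. This difference is a multiple of $1/q$, so it is at most $0$. By Proposition 1(3), $\mathcal P_\alpha(V)\subseteq\mathcal S$ for all such $\alpha$.

These thresholds cover the dendrogram. The set $V$ is a block at $\alpha=-2W-1$. Any other member $C$ of the dendrogram is a block at $\alpha=\max_{C'\supsetneq C}\sigma(C')$, which has the required form by (1). □

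### Appendix A.5

**Proof of Lemma 2.** Start with $\mathcal H=\emptyset$ and with the family $\mathcal M$ of all solid $M\subseteq U$ with $f(M)<x$. Suppose that players $u,v$, possibly equal, lie together in a member of the current family $\mathcal M$. Let $I(u,v)$ be the intersection of all current members containing both.

While some $I(u,v)$ has size greater than $s$, add it to $\mathcal H$, and delete from $\mathcal M$ all members containing both $u$ and $v$. Each pair is used at most once, and each deleted set contains a member of $\mathcal H$. If $\mathcal M$ becomes empty, then (i) holds.

Otherwise, let $D$ be the union of a connected component of the final family $\mathcal M$. By Lemma 1(2), $D$ is solid. Therefore every nonempty subset of $D$ has value at least $f(D)$, and in particular $\delta=x-f(D)>0$. The sets $I(u,v)$ arising from this component have size at most $s$, and they form a connected family with union $D$.

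For a member $M$ of the component and any $A\subseteq D$,

$$f(A\cap M)\le f(A)+f(M)-f(A\cup M)\le f(A)+x-f(D)=f(A)+\delta.$$

Each $I(u,v)$ is the intersection of at most $n$ members, since it suffices to take one member and then one more for each player that must be excluded. Hence $f(I(u,v))<x+n\delta$, and (ii) holds. □

### Appendix A.6

**Proof of Proposition 3.** There are polynomially many links. The quantities $\hat f_\alpha(R)$ and $f_\alpha(Y)$ are piecewise linear in $\alpha$, with at most $n$ pieces each. Their order therefore changes at polynomially many thresholds. For a fixed order, condition (7) selects only polynomially many different families of links as $a$ and $b$ vary. So the clusters can be listed in polynomial time, and the bound on rounds follows from Proposition 2.

Let $\ell$ denote the labels after Clean. Suppose that alternative (ii) holds for some $\alpha$ and $x$, with $U=\{v\mid\ell(v)\ge x\}$. Take $D$, $\delta$ and the sets $I$ as in (ii), and put $\eta=n\delta$ and $\theta=n^2\delta$. We derive a contradiction in three steps.

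*Step 1: $D$ lies in a cluster.* For each $I$, the certificate provides $R\supseteq I$ with $\hat f(R)\ge\ell(I)\ge x$. For nonempty $B\subsetneq I$,

$$f_{\alpha-\eta}(B)-f_{\alpha-\eta}(I)=f(B)-f(I)+\eta|I\setminus B|>x-(x+n\delta)+\eta=0.$$

Thus $I$ is $(\alpha-\eta)$-solid. Choose $t\in I$ and let $Y=B_{\alpha-\eta}(t,R)$. By Lemma 1(1), $I\subseteq Y$. By the optimality of $Y$,

$$f(Y)\le f(I)+\eta(|Y|-|I|)\le x+n\delta+n\delta(n-1)=x+\theta.$$

So $(R,Y)$ satisfies (7) with $a=x$ and $b=x+\theta$. The sets $I$ form a connected family, so $D$ lies in a single cluster $Z$ for these parameters.

*Step 2: removing one block bounds the error on $Z$.* Choose $A\in\mathcal B^*_\alpha(Z)$. It is solid, it was recorded, and $f(A)\le f(D)<x$. Its players therefore have labels below $x$, so $D\subseteq Z\setminus A$. We claim that

$$f(X)\ge x-n\theta\quad\text{for all nonempty }X\subseteq Z\setminus A.\tag{A3}$$

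Put $A_0=A$. While $A_i$ is disjoint from $X$, connectedness gives a set $Y$ in the component forming $Z$ that meets $A_i$ but is not contained in it. Put $A_{i+1}=A_i\cup Y$. By (7), $f(Y)\le x+\theta$ and every nonempty subset of $Y$ has value at least $x$. Hence

$$f(A_{i+1})\le f(A_i)+f(Y)-f(A_i\cap Y)\le f(A_i)+\theta.$$

The process stops at some $A_q$ with $1\le q\le n$. The set $A_q\cap X$ is a nonempty subset of the last $Y$, so its value is at least $x$. Since $A$ attains $\hat f(Z)$,

$$f(A)\le f(A_q\cup X)\le f(A_q)+f(X)-x\le f(A)+n\theta+f(X)-x.$$

This proves (A3).

*Step 3: refinement reaches $D$.* By (A3), condition (6) holds on $Z\setminus A\in\mathcal Z$ with $a=x$ and $\Delta=n^3\delta$, whatever the labels are. Proposition 2 applies to all values of $a$ and $\Delta$, so the algorithm need not know them. After $\lceil4\log_2n\rceil$ refinements,

$$\min\{x,\ell(D)\}\le f(D)+n^{-4}\cdot n^3\delta\sqrt n<f(D)+\delta=x.$$

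This contradicts $D\subseteq U$. Hence (ii) fails, and (i) holds by Lemma 2. □

### Appendix A.7

**Proof of Lemma 3.** Fix $I$ and the family. A random set contains $I$ with probability at least $n^{-6}$. Independently of this event, it contains some member of the family with probability at most $n^2\cdot n^{-3}\le\frac12$. The probability that all $4n^9$ sets fail is therefore at most $e^{-2n^3}$.

There are at most $2^{n+n^3}\le2^{2n^3}$ choices of $I$ and the family. A union bound completes the proof. □

### Appendix A.8

**Proof of Proposition 4.** The size bound follows from Proposition 1(2). Fix $\alpha$ and a nonempty $I$ with $|I|\le2s$. Let $\ell$ and $\ell'$ be the labels before and after Sample.

Put $x=\ell(I)$ and $U=\{v\mid\ell(v)\ge x\}$, and take $\mathcal H$ from alternative (i). Choose $K\in\mathcal K_s$ that contains $I$ but contains none of the members of $\mathcal H$ that are disjoint from $I$. Then $R=U\cap K$ belongs to $\mathcal R'$ and contains $I$.

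Let $M\in\mathcal B^*_\alpha(R)$, so that $M$ is solid and $\hat f(R)=f(M)$. If $f(M)\ge x$, then $\hat f(R)\ge\ell(I)\ge\ell'(I)$.

Otherwise, $M$ contains a member of $\mathcal H$. That member is contained in $K$, so it meets $I$. Hence $M$ meets $I$. Since $M$ is recorded, $\ell'(I)\le f(M)=\hat f(R)$. □

### Appendix A.9

**Proof of Theorem 2.** Draw $\mathcal K_s$ for each power of two $s<n$. All these families have the property in Lemma 3, except with probability at most $n(2/e)^{2n^3}\le2^{-n}$. That property does not refer to $g$.

Start with the $1$-certificate of singletons. For each $s$ in increasing order, run Clean on the current certificate and then run Sample$(s)$. By Propositions 3 and 4, this produces a $2s$-certificate in $O(\log n)$ rounds. Every certificate has size $O(n^{12})$, so one fixed polynomial bounds the work in every round.

After $\lceil\log_2n\rceil$ stages we have an $n$-certificate. Then $f_\alpha(X)\ge\ell_\alpha(X)$ for all $\alpha$ and all nonempty $X$. By Proposition 1(3), $\mathcal S$ contains the dendrogram. □

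### Appendix A.10

**Proof of Theorem 3.** We construct $c=-g=f_0$ recursively. Solidity always refers to $\alpha=0$.

The initial game has two players, with $c(\emptyset)=0$, $c(\{1\})=c(\{2\})=1$ and $c(\{1,2\})=\xi$, where $\xi$ is a uniform random bit. It has $1+\xi$ blocks, and its values are less than $\kappa=2$.

*Step 1: adding a layer.* Let $c'$ be submodular on $n'$ players, with $c'(\emptyset)=0$ and values in $\{0,\dots,\kappa-1\}$. Put

$$N=sn',\qquad\lambda=\kappa N,\qquad\mu=\lambda(N+1).$$

The new player set is $\{1,\dots,2N\}$. Choose a uniformly random subset $D$ of size $N$. Divide the other players, in increasing order, into groups $T_1,\dots,T_{n'}$ of size $s$.

For $Y$ disjoint from $D$, let $I(Y)=\{i\mid T_i\subseteq Y\}$ and $J(Y)=\{i\mid T_i\cap Y\ne\emptyset\}$, and define

$$G(Y)=c'(I(Y))+\kappa\big(|J(Y)|-|I(Y)|\big),\qquad\Psi(Y)=\mu\,\mathbf 1[Y\neq\emptyset]-\lambda|Y|.$$

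For nonempty $Y$,

$$0\le G(Y)<\lambda\le\Psi(Y)\le\lambda N<\mu.\tag{A4}$$

Set $c(\emptyset)=0$, and for nonempty $B$ set

$$c(B)=\mu|D\setminus B|+\begin{cases}G(B),&B\cap D=\emptyset,\\ \Psi(B\setminus D),&B\cap D\ne\emptyset.\end{cases}\tag{A5}$$

The values of $c$ are nonnegative integers less than $\mu N+\lambda\le\kappa(2N)^3$. We use $\mu N+\lambda$ as the bound $\kappa$ for the next layer.

After $k$ layers there are $n_k=2(2s)^k$ players, and the values are at most $2n_k^{3k}\le(2s)^{7k^2}$. We then add $n-n_k$ players that do not affect $c$. They belong to no solid set of size at least two. They can also be eliminated from any query by minimizing $h$ over them, so we ignore them from now on.

*Step 2: $c$ is submodular.* The functions $\Psi$ and $|J(\cdot)|$ are submodular. The function $p(I)=c'(I)-\kappa|I|$ is submodular and decreasing. The marginal value of $v\in T_i$ in $p(I(Y))$ is zero until $Y\supseteq T_i\setminus\{v\}$, and from then on it is negative and nonincreasing. Hence $p(I(\cdot))$ is submodular, and so is $G$.

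We check that $c(B\cup\{u\})+c(B\cup\{v\})\ge c(B)+c(B\cup\{u,v\})$ for distinct $u,v\notin B$. If $B=\emptyset$, the left side exceeds the right by at least $\mu N-\lambda N$. If $B\ne\emptyset$, the first term of (A5) cancels, and there are four cases.

- If $u,v\notin D$, use the submodularity of $G$ or $\Psi$.
- If $B$ meets $D$ and at least one of $u,v$ is in $D$, equality holds.
- If $B$ misses $D$ and $u,v\in D$, the inequality is $\Psi(B)\ge G(B)$, which follows from (A4).
- If $B$ misses $D$, $u\in D$ and $v\notin D$, it is $\lambda+G(B\cup\{v\})\ge G(B)$, which also follows from (A4).

*Step 3: each layer adds one block.* The set $D$ is the only nonempty set of value $0$, so it is a block by Lemma 1(3). On nonempty sets disjoint from $D$, we have $c=\mu N+G$.

A union of groups $\bigcup_{i\in I}T_i$ has $G$-value $c'(I)<\kappa$, whereas a set that splits a group has $G$-value at least $\kappa$. Thus $\bigcup_{i\in I}T_i$ is solid for $c$ exactly when $I$ is solid for $c'$. In particular, every group is solid, so the blocks other than $D$ are unions of groups, and they correspond to the blocks of $c'$.

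All blocks now have at least two players. After $k$ layers, therefore,

$$|\mathcal C_0(V)|=k+1+\xi.$$

*Step 4: each layer costs one batch.* Consider an algorithm that guesses $\xi$ from $j\geq1$ batches of queries to $c$. By fixing its random choices, we may assume that it is deterministic. We simulate it with $j-1$ batches of queries to $c'$, drawing $D$ ourselves.

Let $I^*(B)=I(B)$ if $B$ misses $D$, and $I^*(B)=\emptyset$ otherwise. Then

$$c(B)=c^\circ(B)+c'(I^*(B)),$$

where $c^\circ$ is obtained by putting $c'=0$ in the construction while keeping the same $\kappa$. The simulator knows $c^\circ$. The functions $c$ and $c^\circ$ can differ only on sets of size at least $s$ that miss $D$.

Answer the first batch as if $c$ were $c^\circ$. To bound the error, take a query $h$ of this batch. For each $b\ge s$ such that $h$ is finite on some set of size $b$, fix a set $B_b$ minimizing $h$ among the sets of that size. It does not depend on $D$, so it misses $D$ with probability at most $2^{-s}$.

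Suppose that all the sets $B_b$ meet $D$. Then, for every $B$ of size $b$ that misses $D$, (A4) and (A5) give

$$c(B_b)=c^\circ(B_b)<\mu N\le c^\circ(B)\le c(B).$$

Since also $h(B_b)\le h(B)$, such a set $B$ minimizes neither $h+c$ nor $h+c^\circ$. The two answers therefore coincide. The whole first batch is answered correctly except with probability at most $Qn2^{-s}$.

For each later query $h$, ask the following query about $c'$:

$$h'(I)=\min\{h(B)+c^\circ(B)\mid I^*(B)=I\}.$$

The minima of $h+c$ and $h'+c'$ are equal. The minimizers of $h+c$ are the sets $B$ that attain $h'(I)$ for some minimizer $I$ of $h'+c'$. So these queries are simulated exactly.

Applying this reduction $k$ times gives an algorithm that makes no queries, and it guesses $\xi$ with probability $\frac12$. The original success probability is therefore at most $\frac12+kQn2^{-s}$.

Finally, let $Q=n^{O(1)}$ and take $s=\lceil\log_2(8Qn^2)\rceil=O(\log n)$. The success probability is at most $5/8$ whenever $2(2s)^k\le n$ and $(2s)^{7k^2}\le W$. This gives (3). □

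### Appendix A.11

**Proof of Corollary 1.** Let $W\geq1$ bound the sum of the absolute values of the weights. We can take $W$ polynomial in the input size. Between rounds, the algorithm of Theorem 1 only sorts, performs arithmetic on small rational numbers, forms unions and intersections, and finds connected components. All of these operations are in NC, so it remains to implement a call.

The set $B_\alpha(t,U)$ can change only at fractions in $[-2W,2W]$ with denominator less than $n$. It suffices to compute it in parallel at these fractions, at the midpoints between them, and at $\pm(2W+1)$.

For each such $\alpha$, create the following nodes:

- a node of cost $\alpha-a_v$ for each player $v$;
- for each $e\in E$, a node of cost $-w_e$ that requires all the players in $e$;
- for each $e\in E$, a node of cost $w'_e$ that is required by each player in $e$.

Then $f_\alpha(B)$ is the least cost of a set of nodes that is closed under the requirements and has player set $B$. Finding a closed set of least cost is a minimum cut problem [19]. Arcs of large capacity force $t$ in and $V\setminus U$ out. After clearing denominators, all capacities are polynomially bounded. The set $B_\alpha(t,U)$ consists of the players reachable from the source in the residual network of a maximum flow.

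Such a flow reduces to matching, as in [20]. Replace the arcs by parallel unit arcs, and add as many unit return arcs from the sink to the source as there are other unit arcs. Form a bipartite graph on two copies of the arc set, joining $e$ to $e'$ if $e=e'$ or if the head of $e$ is the tail of $e'$. Give this edge weight $1$ if $e\ne e'$ and $e$ is a return arc, and weight $0$ otherwise.

In any perfect matching, the arcs not matched to themselves form a circulation, and every integral circulation arises in this way. A maximum weight perfect matching therefore yields a maximum flow. By [18], it can be found in NC. □
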